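\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question*}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm d}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ric}{Ric}

\title{On Almost $C^{1,1}$ Metrics Whose Only Differentiable\\ $c$-concave Functions Are the Constants}
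\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theorems of Villani, Lee and Glaudo show that on a smooth closed manifold all $C^2$-small functions are $c$-concave for the quadratic cost. We prove that this can fail completely for metrics just below the class $C^{1,1}$. In dimension at least two, every smooth metric can be approximated in $W^{2,p}$ for all $p<\infty$, preserving a given lower curvature bound that it satisfies strictly, by metrics whose only everywhere differentiable $c$-concave functions are the constants. The curvature is concentrated on sets of Kakeya type. We also show that Glaudo's theorem holds for smooth metrics with no upper curvature bound if the sectional curvature and the injectivity radius are bounded from below, and that in this class his assumption $\norm{\nabla f}_\infty=O(\eps)$ is optimal.
\end{abstract}

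\section{Introduction}
Let $(M,g)$ be a closed connected Riemannian manifold and let $c=\frac12d^2$. A function $f:M\to\R$ is \emph{$c$-concave} if it is the infimum of a family of functions $c(\cdot,y)-a$, with $y\in M$ and $a\in\R$. These are the potentials of optimal transport: by McCann's theorem \cite{McCann}, the optimal map from an absolutely continuous measure is $\exp(-\nabla f)$ with $f$ $c$-concave. Many applications need a large supply of \emph{smooth} potentials. For smooth metrics it is provided by Villani \cite[Theorem 13.5]{Villani}, who shows that every function with small $C^2$-norm is $c$-concave. Glaudo \cite{Glaudo} made this quantitative.

\begin{theorem*}[Glaudo]
Let $g$ be smooth with $\sec\le K$, where $K\ge0$, and let $\eps>0$. A function $f\in C^2(M)$ is $c$-concave provided that $\nabla^2f\le(1-\eps)g$ and $\norm{\nabla f}_\infty\le\min\bigl(\frac{\eps}{3K\diam(M)},C_*\bigr)$, where $C_*>0$ depends only on $K$, $\inj(M)$ and $\diam(M)$.
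\end{theorem*}

Glaudo asks whether the order $\eps$ in the gradient bound is optimal. For fixed $K>0$ it is not. An earlier theorem of Lee \cite[Theorem 1.3]{Lee} implies that $f$ is $c$-concave whenever
\begin{equation}\label{eq:lee}
\sqrt K\abs{\nabla f}<\frac\pi2\qquad\text{and}\qquad\nabla^2f<\sqrt K\abs{\nabla f}\cot\bigl(\sqrt K\abs{\nabla f}\bigr)\,g .
\end{equation}
This allows gradients of order $\sqrt{\eps/K}$, and it involves neither the diameter nor the injectivity radius. The only geometric hypothesis left is the pointwise upper bound on the curvature. Since optimal transport usually interacts with \emph{lower} curvature bounds, one may hope to replace it by a lower bound together with a strong enough integral bound. Our main result is that this is impossible, whatever the integral bound.

Fix a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(r)/r\to\infty$ as $r\to0$, and a convex strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. We measure tensors, in a fixed finite atlas, with the norm
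\[
\norm h_*=\norm h_{C^1}+\sup_{x\ne y}\frac{\abs{Dh(x)-Dh(y)}}{\omega(\abs{x-y})}+\inf\Bigl\{a>0:\int\Phi\bigl(\abs{D^2h}/a\bigr)\le1\Bigr\}.
\]
Already for $\Phi(t)=e^t-1$ it controls the norms of $W^{2,p}$ for all $p<\infty$ and of $C^{1,\alpha}$ for all $\alpha<1$. For $\kappa\in\R$, let $\G_\kappa$ be the set of Riemannian metrics that are $\norm\cdot_*$-limits of smooth metrics with $\sec>\kappa$. All of them have curvature at least $\kappa$ in the sense of Alexandrov.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $M$ be a closed connected manifold of dimension $n\ge2$ that carries a smooth metric with $\sec>\kappa$. All metrics $g$ in a dense $G_\delta$ subset of $(\G_\kappa,\norm\cdot_*)$ have the following properties.
\begin{enumerate}
\item[(i)] A $c$-concave function that is differentiable at every point of a connected open set is constant on that set.
\item[(ii)] The equation $\abs{\nabla u}_g=1$ has no $C^1$ solution on any nonempty open set.
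\item[(iii)] For every nonempty closed $A\subset M$, the function $d(\cdot,A)$ fails to be differentiable on a dense subset of $M\setminus A$.
\end{enumerate}
\end{theorem}

For example, $\Sph^n$ carries almost round metrics with curvature at least $1$ and exponentially integrable second derivatives for which no nonconstant $C^1$ function is $c$-concave. The regularity is optimal, because Villani's theorem holds for $C^{1,1}$ metrics (Remark~\ref{rem:c11}). We deduce that for the metrics of the theorem no measure with full support lies in the interior of a nonconstant Wasserstein geodesic (Corollary~\ref{cor:transport}), and we obtain a counterpart for smooth metrics (Corollary~\ref{cor:smooth}).

The injectivity radius of these smooth metrics tends to zero. Our second result shows that it has to. It also identifies a class of manifolds in which Glaudo's question has a positive answer.

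\begin{theorem}\label{thm:linear}
Given $n\ge2$, $k\ge0$ and $i_0>0$, set $Q=(n-1)(8/i_0+k^2i_0)$. Let $(M,g)$ be a smooth closed connected $n$-manifold with $\sec\ge-k^2$ and $\inj(M)\ge i_0$. If $0<\eps\le1$ and $f\in C^2(M)$ satisfies
\[
\norm{\nabla f}_\infty\le\frac\eps{2Q}\qquad\text{and}\qquad\nabla^2f\le(1-\eps)g,
\]
then $f$ is $c$-concave.

The order $\eps$ is optimal. For every small $\eps>0$ there are a smooth metric on $\Sph^2$ with $\sec\ge1$ and $\inj\ge\frac1{27}$, and a smooth function $f$ that is not $c$-concave, with $\norm{\nabla f}_\infty\le6\eps$ and $\nabla^2f\le(1-\eps)g$.
\end{theorem}

It has long been known that geodesics can misbehave below $C^{1,1}$. Hartman and Wintner \cite{HW} (see also \cite{SS}) showed that $\de x^2+(1-\abs x^\lambda)\de y^2$, with $1<\lambda<2$, has a geodesic that minimizes on no interval. That metric is smooth off a line, and it lies in $W^{2,p}$ only for $p<1/(2-\lambda)$. The preprint \cite{Diam} uses fast angular oscillations on annuli, as we do, to build $C^{1,\alpha}$ metrics with small balls of diameter less than twice the radius. Zamfirescu \cite{Zam82} proved that most points of a generic convex surface are interior to no geodesic; the curvature of such a surface is a singular measure \cite{Zam80}. In Euclidean space, Santilli \cite{Santilli} obtained the conclusion of (iii) for suitable rough sets $A$. To our knowledge, no metric of class $W^{2,p}$ for all $p<\infty$ was known to satisfy any of (i)--(iii), with or without a lower curvature bound.

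The idea of the proof is the following. A nonconstant differentiable potential produces a foliation of an open set by minimizing geodesics. We add a bounded amount of positive curvature on a set of very small volume that contains a large part of some leaf of \emph{every} foliation with a given Lipschitz constant. That leaf then has conjugate points. The set is modelled on the tree of Besicovitch and Perron \cite{Bes,Perron}. The difficulty is that the added curvature bends geodesics by much more than the width of the branches, so the tree and the metric must be built simultaneously.

\section{Notations}
Throughout, $M$ is closed and connected, of dimension $n\ge2$. The charts of the fixed atlas are defined on Euclidean balls and extend to larger ones. A \emph{coordinate ball} is a Euclidean ball in one of these charts, and $D$ denotes differentiation in coordinates. The set $\G_\kappa$ is open in a closed subset of a Banach space, so it is a Baire space. We will use the following facts.

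\begin{itemize}
\item[(N1)] If smooth tensors $h_j$ are bounded in $C^2$ and $\norm{h_j}_{C^1}+\norm{D^2h_j}_{L^1}\to0$, then $\norm{h_j}_*\to0$. Indeed $\abs{Dh_j(x)-Dh_j(y)}\le\min(C\abs{x-y},2\norm{h_j}_{C^1})$, and $\Phi(t/a)\le\frac tC\Phi(C/a)$ for $0\le t\le C$.

\item[(N2)] A function $f$ is $c$-concave if and only if every $x$ has a \emph{support point} $x^*$, that is, a point such that
\begin{equation}\label{eq:support}
f(y)-f(x)\le c(y,x^*)-c(x,x^*)\qquad\text{for all }y\in M.
\end{equation}
Equivalently $f(x)+f^c(x^*)=c(x,x^*)$, where $f^c=\min_y\,(c(y,\cdot)-f(y))$. Hence $c$-concavity is preserved when functions and costs converge uniformly. If $g$ is smooth and $f$ is differentiable at $x$, then $x^*=\exp_x(-\nabla f(x))$ and $d(x,x^*)=\abs{\nabla f(x)}$; see \cite{McCann}.

\item[(N3)] A function $u$ on a coordinate ball is \emph{semiconcave} with constant $C$ if $u-C\abs x^2$ is concave. Its superdifferential has closed graph. If $u$ is differentiable everywhere, or if its superdifferential has a continuous selection, then $u$ is $C^1$. If $u$ and $-u$ are both semiconcave, then $u$ is $C^{1,1}$. See \cite[Section 3.3]{CS}.

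\item[(N4)] Let $g_j\to g\in\G_\kappa$, with $g_j$ smooth and $\sec>\kappa$. The costs $c_j(\cdot,y)$ are semiconcave on coordinate balls uniformly in $j$ and $y$, by Hessian comparison and because the diameters and the Christoffel symbols are bounded. The same follows for $c(\cdot,y)$ and for all $c_j$-concave and $c$-concave functions. Taking square roots, $d(\cdot,y)$ is semiconcave on any coordinate ball at distance at least $\tau>0$ from $y$, with a constant depending on $\tau$ but not on $y$.

\item[(N5)] If $g\in\G_\kappa$, two unit speed minimizing geodesics with $\gamma_1(0)=\gamma_2(0)$ and $d(\gamma_1(t),\gamma_2(t))=o(t)$ coincide as long as both are defined. This is Toponogov's comparison for a hinge of angle zero \cite[Chapter 10]{BBI}.
\end{itemize}

For a coordinate ball $B$ and $L\ge1$, we denote by $\F(B,L)$ the set of those $g\in\G_\kappa$ for which there is $u\in C^1(B)$ with
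\begin{equation}\label{eq:eikonal}
\abs{\nabla u}_g=1\qquad\text{and}\qquad\Lip(Du)\le L .
\end{equation}

\section{Main Theorem}
The theorem is a Baire category argument based on two propositions of the next section.

\begin{proof}[Proof of the Main Theorem]
Let $B$ range over a countable base of coordinate balls and $L$ over the positive integers. Each $\F(B,L)$ is closed by the Arzel\`a--Ascoli theorem, and it has empty interior by Proposition~\ref{prop:tech}. So the complement of their union is a dense $G_\delta$. By Proposition~\ref{prop:reduction}, every metric in this complement satisfies (i)--(iii).
\end{proof}

\begin{remark}\label{rem:c11}
One can neither take $\omega(r)=r$ nor replace the last term of $\norm\cdot_*$ by $\norm{D^2h}_\infty$. Indeed the mollifications of a $C^{1,1}$ metric converge in $C^1$ and have uniformly bounded curvature. Any $f$ with small enough $C^2$-norm satisfies \eqref{eq:lee} for all of them, so it is $c$-concave for the limit by (N2).
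\end{remark}

Recall that an \emph{optimal dynamical plan} is a probability measure on constant speed minimizing geodesics $\gamma:[0,1]\to M$ whose endpoints form an optimal coupling. Every Wasserstein geodesic is induced by such a plan. Moreover there is a $c$-concave $f$ such that $\gamma(1)$ is a support point of $\gamma(0)$ for all $\gamma$ in the support of the plan \cite[Theorem 5.10 and Corollary 7.22]{Villani}. For a $C^1$ metric, minimizing geodesics are $C^2$ solutions of the geodesic equation \cite[Section 2.1]{SS}.

Part (a) below shows that Glaudo's optimality condition for the maps $\exp(-\nabla f)$ has no analogue for our metrics.

\begin{corollary}[Transport]\label{cor:transport}
Let $g\in\G_\kappa$ satisfy (i) and let $\mu$ be a probability measure with full support.
\begin{enumerate}
\item[(a)] If an optimal dynamical plan starting from $\mu$ satisfies $\dot\gamma(0)=X(\gamma(0))$ almost surely, with $X$ a continuous vector field, then $X=0$.
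\item[(b)] The measure $\mu$ is not an interior point of any nonconstant minimizing geodesic of $(\mathcal P(M),W_2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $f$ be a potential of the plan. By \eqref{eq:support} and the first variation of the energy, $-g(X,\cdot)$ is a supergradient of $f$ at $\mu$-almost every point, hence on a dense set. By (N3) and (N4) it is a supergradient everywhere and $f$ is $C^1$. So $f$ is constant and $X=0$.

(b) Restricting the geodesic, we may assume that $\mu$ is its midpoint. Take a plan that induces it and a potential $f$. The support of the plan is compact, so the midpoints of its geodesics cover $M$. With the notation of Lemma~\ref{lem:mid} we get $P^-=-P^+$. Both $P^\pm/2$ are $c$-concave, so $P^-$ is $C^{1,1}$, and it is constant by (i). The same lemma now shows that all geodesics in the support of the plan are constant.
\end{proof}

\begin{corollary}[Smooth Metrics]\label{cor:smooth}
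Let $g_0$ be a smooth metric with $\sec>\kappa$ and let $\delta>0$. There is a smooth metric $g$ with $\sec>\kappa$ and $\norm{g-g_0}_*<\delta$ for which every $c$-concave $f\in C^1(M)$ satisfies $\norm{\nabla f}_\infty\le\delta$.
\end{corollary}
\begin{proof}
Choose $g_\infty\in\G_\kappa$ satisfying (i) with $\norm{g_\infty-g_0}_*<\delta$, and smooth metrics $g_j\to g_\infty$ with $\sec>\kappa$. It suffices to show that $\norm{\nabla f_j}_\infty\to0$ for every sequence of $c_j$-concave functions $f_j\in C^1(M)$.

The map $x\mapsto\exp_x(-\frac12\nabla f_j(x))$, computed with $g_j$, is continuous and homotopic to the identity, hence onto. By (N2) and Lemma~\ref{lem:mid} we have $P_j^-=-P_j^+$ and $\norm{\nabla f_j}_\infty^2\le4\osc P_j^-$. The functions $P_j^--\min P_j^-$ are equi-Lipschitz. If $P$ is the limit of a subsequence, then $P/2$ is $c$-concave for $g_\infty$ by (N2), and $P$ is $C^{1,1}$ by (N3) and (N4). So $P$ is constant, and therefore $\osc P_j^-\to0$.
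\end{proof}

\begin{remark}
In particular, the smallness required in Villani's theorem cannot be chosen to depend only on a lower curvature bound, on two-sided bounds for the diameter and the volume, and on an $L^p$ bound for the curvature with $p<\infty$.
\end{remark}

\begin{question*}
Does the first part of Theorem~\ref{thm:linear} hold, with another constant, if only the Ricci curvature and the injectivity radius are bounded from below?
\end{question*}

\section{Technical Propositions and Proofs}
We begin with a standard property of intermediate potentials; compare \cite{BB} and \cite[Chapter 7]{Villani}.

\begin{lemma}\label{lem:mid}
For a $c$-concave $f$, set
\[
P^-(z)=\min_x\,\bigl(d^2(x,z)-f(x)\bigr),\qquad P^+(z)=\min_y\,\bigl(d^2(z,y)-f^c(y)\bigr).
\]
If $x^*$ is a support point of $x$ and $z$ is a midpoint of $x$ and $x^*$, then $P^-(z)+P^+(z)=0$ and $d^2(x,x^*)\le4\osc P^-$.
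\end{lemma}
\begin{proof}
For all $x',y'$ we have $d^2(x',z)+d^2(z,y')\ge c(x',y')\ge f(x')+f^c(y')$, with equality at $(x,x^*)$. So the two minima add up to zero, and the first is attained at $x$. Since $P^-(x)\le-f(x)$, we get $P^-(z)-P^-(x)\ge d^2(x,z)=\frac14d^2(x,x^*)$.
\end{proof}

The next two statements reduce the Main Theorem to the eikonal equation \eqref{eq:eikonal}.

\begin{lemma}\label{lem:twosided}
Let $g\in\G_\kappa$, let $u:M\to\R$ be $1$-Lipschitz, let $W\neq\emptyset$ be open and let $\tau>0$. Suppose that for every $z\in W$ there are points $z^\pm$ with
\[
\pm\bigl(u(z^\pm)-u(z)\bigr)=d(z,z^\pm)\ge\tau .
\]
Then for every small coordinate ball $B\subset W$ there is $L$ with $g\in\F(B,L)$.
\end{lemma}
\begin{proof}
We have $u(z^+)-d(\cdot,z^+)\le u\le u(z^-)+d(\cdot,z^-)$, with equality at $z$. If $\diam B<\tau/2$, the functions $d(\cdot,z^\pm)$ with $z\in B$ are uniformly semiconcave on $B$ by (N4). Thus $u$ and $-u$ are semiconcave on $B$, and $u\in C^{1,1}(B)$. Finally $\abs{\nabla u(z)}=1$, because $u$ is $1$-Lipschitz and grows at unit rate along a minimizing geodesic from $z$ to $z^+$.
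\end{proof}

\begin{proposition}\label{prop:reduction}
If $g\in\G_\kappa$ violates one of (i)--(iii), then the hypotheses of Lemma~\ref{lem:twosided} hold for some $u$, $W$ and $\tau$.
\end{proposition}
\begin{proof}
Suppose that (ii) fails, so that $u$ is $C^1$ with $\abs{\nabla u}=1$ on a metric ball $B(p,4\tau)$. Then $u$ is $1$-Lipschitz on $B(p,2\tau)$, and we extend it from there to a $1$-Lipschitz function on $M$. By Peano's theorem, an integral curve of $\nabla u$ passes through each $z\in B(p,\tau)$. Its points at times $\pm\tau$ serve as $z^\pm$.

If (iii) fails, then $d(\cdot,A)$ is differentiable on a nonempty open subset of $M\setminus A$. There it is $C^1$ by (N3) and (N4), and its gradient has norm one. So (ii) fails.

Suppose finally that (i) fails for $f$. By (N3) and (N4) there are $x_0$ and $\tau>0$ such that $f$ is $C^1$ with $\abs{\nabla f}\ge2\tau$ on $B(x_0,2\tau)$. Put $A=\{f\ge f(x_0)\}$ and $u=d(\cdot,A)$. Let $z$ belong to the nonempty open set $B(x_0,\tau)\setminus A$, and let $x\in A$ be a nearest point to $z$. Then $d(x,z)<\tau$, $x\in B(x_0,2\tau)$ and $f(x)=f(x_0)$. Let $x^*$ be a support point of $x$. Using \eqref{eq:support} first for $y\in A$ and then for $y\to x$, we find
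\[
u(x^*)=d(x,x^*)\ge\abs{\nabla f(x)}\ge2\tau .
\]
Let $\gamma_1,\gamma_2$ be unit speed minimizing geodesics from $x$ to $z$ and to $x^*$. Both satisfy $u(\gamma_i(t))=t$. Take coordinates in which $g(x)$ is the identity, and put $\nu=-\nabla f(x)/\abs{\nabla f(x)}$. Near $x$ the set $A$ is a $C^1$ domain with outer normal $\nu$ at $x$, so
\[
t=u(\gamma_i(t))\le\langle\gamma_i(t)-x,\nu\rangle+o(t)\qquad\text{and}\qquad\abs{\gamma_i(t)-x}\le t+o(t).
\]
Hence $\gamma_i(t)=x+t\nu+o(t)$ for $i=1,2$, and by (N5) the point $z$ lies on $\gamma_2$. It follows that
\[
u(x^*)-u(z)=d(z,x^*)\ge\tau\qquad\text{and}\qquad u(z)-u(x)=d(z,x)=u(z).
\]
We conclude by taking $z^+=x^*$, $z^-=x$ and $W=B(x_0,\tau)\cap\{u>\tau'\}$, with a small $\tau'\in(0,\tau)$ in place of $\tau$.
\end{proof}

We come to the core of the construction, which concerns a Hamilton--Jacobi equation in flat space. In this proposition $\nabla$ acts on the space variable only.

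\begin{proposition}[A Perron Tree Potential]\label{prop:tree}
Let $m\ge1$ and $0<\eta\le1$. There is a smooth function $V(s,y)$ on $\R^2$, $1$-periodic in $y$ and vanishing for $s$ outside a compact subset of $(0,1)$, such that
\[
-\eta\le V_{yy}\le25
\]
and no $w\in C^1([0,1]\times\R^{n-1})$ satisfies
\begin{equation}\label{eq:HJ}
\partial_sw+\tfrac12\abs{\nabla w}^2+V(s,y_1)=0,\qquad\abs{\nabla w(0,0)}\le m,\qquad\sup_s\Lip\bigl(\nabla w(s,\cdot)\bigr)\le m .
\end{equation}
\end{proposition}
\begin{proof}
Put $a=2me^{2m}$ and fix an integer $N\ge100a/\eta$. For $1\le k\le N$ let
\[
I_k=\Bigl[\frac{k-1}N,\frac kN\Bigr],\qquad\delta_k=\frac{a\,2^{-k}}N .
\]
Choose smooth functions $\chi,\beta_k:\R\to[0,1]$ as follows. The function $\chi$ is $\frac1N$-periodic, vanishes near $0$, and has $\int_0^1\chi\ge\frac12$. The function $\beta_k$ is $1$-periodic, equals $1$ on $[-\delta_k,\delta_k]$, and has $\int_0^1\beta_k\le4\delta_k$. For $\mathbf X=(X_j)\in\R^{2^k}$ set
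\[
b_k(y,\mathbf X)=1-\prod_j\bigl(1-\beta_k(y-X_j)\bigr)\in[0,1].
\]
Its mean value in $y$ satisfies $\bar b_k(\mathbf X)\le2^k\cdot4\delta_k\le\eta/25$. Let $U_k(\cdot,\mathbf X)$ be the $1$-periodic solution with zero mean of $\partial_y^2U_k=25(b_k-\bar b_k)$. It is smooth and periodic in all its variables.

We now grow a binary tree of particles on the line, starting from one particle at rest at the origin. At time $s=(k-1)/N$, each of the $2^{k-1}$ existing particles is replaced by two children. They have the position of the parent, and their velocities differ from that of the parent by $\pm me^{ms}2^{-k}$. During $I_k$ the $2^k$ particles solve
\[
\ddot X_j=-\chi(s)\,(\partial_yU_k)(X_j,\mathbf X),
\]
a system with smooth and bounded right-hand side. Define $V(s,y)=\chi(s)U_k(y,\mathbf X(s))$ for $s\in I_k$, and $V=0$ for $s\notin[0,1]$. Then $V$ is smooth, $-\eta\le V_{yy}\le25$, and every particle solves $\ddot X_j=-V_y(s,X_j)$. Moreover
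\begin{equation}\label{eq:focus}
V_{yy}(s,y)\ge24\chi(s)\qquad\text{if $s\in I_k$ and $\abs{y-X_j(s)}\le\delta_k$ for some $j$.}
\end{equation}

Suppose that $w$ satisfies \eqref{eq:HJ}, and put $v=\nabla w$. We call \emph{characteristics} the solutions of $\dot Z=v(s,Z)$. One passes through every point, and it is defined on all of $[0,1]$. A \emph{branch} is a path $X:[0,1]\to\R$ obtained by choosing one child at each splitting. We complete it to a curve $\Gamma$ in $\R^{n-1}$ by requiring $\Gamma(0)=0$, $\Gamma_1=X$, and $\dot\Gamma_i=v_i(s,\Gamma)$ for $i\ge2$. Thus
\[
v(s,\Gamma)-\dot\Gamma=E(s)e_1,\qquad\text{where }E(s)=v_1(s,\Gamma(s))-\dot X(s).
\]
We make three claims.
\begin{enumerate}
\item Every characteristic satisfies $\ddot Z_1=-V_y(s,Z_1)$ and $\int_0^1V_{yy}(s,Z_1)\sin^2(\pi s)\,\de s\le\pi^2/2$.
\item There is a branch with $\abs{E(s)}\le me^{ms}2^{-k}$ on $I_k$, for all $k$.
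\item For this branch there is a characteristic with $\abs{Z_1-X}\le\delta_k$ on $I_k$, for all $k$.
\end{enumerate}
These claims are contradictory. Indeed $\int_0^1\chi\cos(2\pi s)\,\de s=0$, because $\chi$ is $\frac1N$-periodic and $N\ge2$. So claims 1 and 3, together with \eqref{eq:focus}, give
\[
\frac{\pi^2}2\ge24\int_0^1\chi\sin^2(\pi s)\,\de s=12\int_0^1\chi\ge6,
\]
which is false.

\begin{description}
\item[Proof of 1.] For every $C^1$ curve $\gamma$, the equation gives
\[
\frac{\de}{\de s}w(s,\gamma)=\tfrac12\abs{\dot\gamma}^2-V(s,\gamma_1)-\tfrac12\abs{\dot\gamma-v(s,\gamma)}^2 .
\]
So characteristics minimize $\int_0^1\bigl(\frac12\abs{\dot\gamma}^2-V(s,\gamma_1)\bigr)\de s$ with fixed endpoints. The two assertions are the Euler--Lagrange equation and the nonnegativity of the second variation in the direction $\sin(\pi s)e_1$.

\item[Proof of 2.] Let $s$ be interior to some $I_k$, and let $Z$ be the characteristic with $Z(s)=\Gamma(s)$. Then $\abs{Z(s+h)-\Gamma(s+h)}=h\abs{E(s)}+o(h)$ as $h\downarrow0$, and $\ddot Z_1(s)=\ddot X(s)$ by claim 1. Since $v_1(s+h,Z(s+h))=\dot Z_1(s+h)$, the Lipschitz bound on $v$ yields
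\[
\abs{E(s+h)-E(s)}\le mh\abs{E(s)}+o(h).
\]
Hence the continuous function $e^{-ms}\abs{E(s)}$ is nonincreasing between two splittings. Before the first splitting it is at most $m$, by \eqref{eq:HJ}. At the $k$-th splitting $e^{-ms}E$ jumps by $\pm m2^{-k}$, and we are free to choose the sign. If its absolute value was at most $m2^{-(k-1)}$, one of the two choices makes it at most $m2^{-k}$. The claim follows by induction.

\item[Proof of 3.] Take the characteristic with $Z(1)=\Gamma(1)$. We have $\abs{\dot Z-\dot\Gamma}\le m\abs{Z-\Gamma}+\abs E$. For $s\in I_k$, Gr\"onwall's lemma backwards in time gives
\[
\abs{Z(s)-\Gamma(s)}\le e^m\int_s^1\abs E\le\frac{me^{2m}}N\sum_{j\ge k}2^{-j}=\delta_k .\qedhere
\]
\end{description}
\end{proof}

To transplant $V$ to the manifold we need a ball of constant curvature. It is obtained with the usual logarithmic cut-off, a simple instance of the local flexibility studied in \cite{BH}.

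\begin{lemma}\label{lem:round}
Let $g_0$ be smooth with $\sec>\kappa$ and let $o\in M$. Then $g_0$ is a $\norm\cdot_*$-limit of smooth metrics with $\sec>\kappa$ that have constant curvature near $o$.
\end{lemma}
\begin{proof}
Work in normal coordinates at $o$. Let $\hat g$ be a metric of constant curvature greater than $\kappa$, also written in normal coordinates. Then $h=\hat g-g_0$ satisfies $\abs h\le C\abs x^2$ and $\abs{Dh}\le C\abs x$. Take a smooth $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put $\vartheta_j(x)=\vartheta(-\frac1j\log\abs x)$. This function equals $1$ near the origin, is supported in $\{\abs x\le e^{-j}\}$, and satisfies $\abs x\abs{D\vartheta_j}+\abs x^2\abs{D^2\vartheta_j}\le C/j$. On its support the metric $g_j=g_0+\vartheta_jh$ satisfies, uniformly as $j\to\infty$,
\[
g_j=I+o(1),\qquad Dg_j=o(1),\qquad D^2g_j=(1-\vartheta_j)D^2g_0(0)+\vartheta_jD^2\hat g(0)+o(1).
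\]
So its curvature tensor there is, up to $o(1)$, a convex combination of those of $g_0$ and $\hat g$ at the origin. Thus $\sec>\kappa$ for large $j$. The convergence follows from (N1).
\end{proof}

\begin{proposition}[Technical Version of the Main Theorem]\label{prop:tech}
For every coordinate ball $B$ and every $L\ge1$, the smooth metrics with $\sec>\kappa$ that do not belong to $\F(B,L)$ are dense in $\G_\kappa$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:round} it suffices to approximate a smooth metric $g_1$ with $\sec>\kappa$ that has constant curvature near the centre $o$ of $B$. In polar coordinates $(t,\theta)$ on a small ball $\{t<2r\}\Subset B$ around $o$,
\[
g_1=\de t^2+S(t)^2g_{\Sph^{n-1}},\qquad S(t)\sim t\text{ as }t\to0 .
\]
Let $\sigma$ be the primitive of $S^{-2}$ with $\sigma(r)=2$. It tends to $-\infty$ as $t\to0$, so there are $0<t_0<t_1<t_2=r$ with $\sigma(t_i)=i$. For $i=1,2$ let $\phi_i(\theta)=\arcsin\theta_i$, where $\theta_i$ is the $i$-th coordinate of $\theta\in\Sph^{n-1}\subset\R^n$. On $\{\abs{\theta_i}<1\}$ this function is smooth and has unit gradient. Let $\zeta_i:\Sph^{n-1}\to[0,1]$ be smooth, supported in $\{\abs{\theta_i}<1\}$, and equal to $1$ on $\{\abs{\theta_i}\le\frac34\}$.

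Below, $C$ denotes constants that depend only on the objects fixed so far and on $L$. In particular they do not depend on $m$, $\eta$, $V$ or $\rho$. Let $V$ be given by Proposition~\ref{prop:tree}, where $m$ is the constant of this kind appearing in \eqref{eq:m} and $\eta$ is small. For $\rho>0$ define
\[
\psi_\rho=\frac{\rho^2}{S(t)^2}\sum_{i=1}^2\zeta_i(\theta)\,V\Bigl(\sigma(t)-i+1,\frac{\phi_i(\theta)}\rho\Bigr),\qquad g_\rho=e^{-2\psi_\rho}g_1 .
\]
The $i$-th summand is supported in $\{t_{i-1}<t<t_i\}$, so $\psi_\rho$ extends by zero to a smooth function on $M$. All limits are taken as $\rho\to0$ with $V$ fixed.

\emph{Size and curvature.} By periodicity $\abs{V_y}\le25$. Differentiating with respect to $g_1$, we obtain
\[
\norm{\psi_\rho}_{C^1}\le C\rho+o(\rho),\qquad\nabla^2\psi_\rho=S^{-2}\sum_i\zeta_iV_{yy}\,\de\phi_i\otimes\de\phi_i+o(1).
\]
So for small $\rho$ we have
\begin{equation}\label{eq:psi}
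\norm{\psi_\rho}_{C^1}\le C\rho,\qquad-C\eta\,g_1\le\nabla^2\psi_\rho\le Cg_1 .
\end{equation}
The lower bound implies $\abs{\nabla^2\psi_\rho}\le\Delta\psi_\rho+C\eta$, whence $\int_M\abs{\nabla^2\psi_\rho}\le C\eta$. For $g_1$-orthonormal vectors $X,Y$, the formula for a conformal change gives
\[
e^{-2\psi_\rho}\sec_{g_\rho}(X,Y)\ge\sec_{g_1}(X,Y)+\nabla^2\psi_\rho(X,X)+\nabla^2\psi_\rho(Y,Y)-\abs{\nabla\psi_\rho}^2 .
\]
By (N1), we can therefore fix $\eta$ so that, for all small $\rho$, the metric $g_\rho$ has $\sec>\kappa$ and is as close to $g_1$ as we wish. It remains to show that $g_\rho\notin\F(B,L)$ for small $\rho$. Suppose instead that, along a sequence $\rho\to0$, there are solutions $u_\rho$ of \eqref{eq:eikonal} for $g_\rho$.

\emph{An almost radial leaf.} The integral curve $\gamma$ of the $g_\rho$-gradient of $u_\rho$ issuing from $o$ is locally minimizing, so it is a unit speed $g_\rho$-geodesic. The metrics $g_\rho$ and $g_1$ agree near $o$, and by \eqref{eq:psi} their Christoffel symbols differ by at most $C\rho$. By Gr\"onwall's lemma for the geodesic equation of $g_1$, the curve $\gamma$ is $C\rho$-close in $C^1([0,r])$ to a ray $t\mapsto(t,\theta^\rho)$. Along $\gamma$ we have $\de u_\rho=g_\rho(\dot\gamma,\cdot)$, and $Du_\rho$ is $L$-Lipschitz. Hence
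\begin{equation}\label{eq:ray}
\abs{\de u_\rho-\de t}\le C\rho\qquad\text{at }(t,\theta^\rho),\text{ for }t_0\le t\le t_2 .
\end{equation}
Along a subsequence there is a fixed $i\in\{1,2\}$ with $\abs{\theta_i^\rho}\le1/\sqrt2<\frac34$. Moving $\theta^\rho$ by at most $\rho$, which only changes the constant in \eqref{eq:ray}, we may assume that $\phi_i(\theta^\rho)\in\rho\mathbb Z$.

\emph{Blow-up.} Identify $T_{\theta^\rho}\Sph^{n-1}$ isometrically with $\R^{n-1}$ so that $e_1=\nabla\phi_i(\theta^\rho)$. For $t_{i-1}\le t\le t_i$ and $\abs y\le1/\rho$ set
\[
w_\rho(t,y)=\rho^{-2}\bigl(u_\rho(t,\exp_{\theta^\rho}(\rho y))-t-a_\rho\bigr),
\]
where the constant $a_\rho$ is such that $w_\rho(t_{i-1},0)=0$. By \eqref{eq:ray} and \eqref{eq:eikonal},
\begin{equation}\label{eq:m}
\abs{\nabla_yw_\rho(t,0)}\le m,\qquad\Lip\bigl(\nabla_yw_\rho(t,\cdot)\bigr)\le m,
\end{equation}
with a constant $m\ge1$ independent of $\eta$, $V$ and $\rho$, as announced.

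Use $s=\sigma(t)-i+1\in[0,1]$ as the time variable. Locally uniformly in $(s,y)$, at the point $(t,\exp_{\theta^\rho}(\rho y))$ we have $\psi_\rho=\rho^2S^{-2}V(s,y_1)+o(\rho^2)$ and $\partial_tu_\rho\to1$. The equation $\abs{\de u_\rho}^2_{g_1}=e^{-2\psi_\rho}$ becomes
\[
(1+\rho^2\partial_tw_\rho)^2+\rho^2S^{-2}\abs{\nabla_yw_\rho}^2=1-2\rho^2S^{-2}V(s,y_1)+o(\rho^2).
\]
Taking the positive square root and using $\partial_s=S^2\partial_t$, we find
\begin{equation}\label{eq:almost}
\partial_sw_\rho+\tfrac12\abs{\nabla_yw_\rho}^2+V(s,y_1)=o(1)
\end{equation}
locally uniformly. By \eqref{eq:m} and \eqref{eq:almost} the functions $w_\rho$ are locally equi-Lipschitz, so a subsequence converges locally uniformly to some $w$. The Lipschitz bound in \eqref{eq:m} implies, by interpolation, that $\nabla_yw_\rho$ converges locally uniformly. Then so does $\partial_sw_\rho$, by \eqref{eq:almost}. Thus $w$ is $C^1$ and satisfies \eqref{eq:HJ}, contrary to Proposition~\ref{prop:tree}.
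\end{proof}

\section{The Linear Rate and Its Optimality}
In this section we prove Theorem~\ref{thm:linear}. The first part follows the scheme of Villani and Glaudo. Hessian comparison is replaced by an integral curvature bound along geodesics, in the spirit of Lyapunov's inequality and of the estimates in \cite{AC}.

\begin{lemma}\label{lem:hess}
Let $(M,g)$ be as in the first part of Theorem~\ref{thm:linear} and let $r=d(p,\cdot)$. Then $\frac12\nabla^2(r^2)\ge(1-Qr)g$ wherever $r\le1/Q$.
\end{lemma}
\begin{proof}
Let $\gamma$ be a unit speed geodesic with $\gamma(0)=p$, and let $q=\Ric(\dot\gamma,\dot\gamma)+(n-1)k^2$. Then $q\ge0$, and $q$ bounds from above the curvature of every plane containing $\dot\gamma$. Since $\gamma$ minimizes on $[-i_0/2,i_0/2]$, we have $\int\Ric(\dot\gamma,\dot\gamma)\xi^2\le(n-1)\int\dot\xi^2$ for all Lipschitz $\xi$ vanishing at $\pm i_0/2$. The trapezoidal function equal to $1$ on $[-i_0/4,i_0/4]$ gives $\int_0^{i_0/4}q\le Q$.

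Let $0<r\le1/Q$, so that $r<i_0/4$, and let $J$ be a normal Jacobi field with $J(0)=0$. On $[0,r]$ we have $\abs J^2\le r\int_0^r\abs{J'}^2$. Therefore
\[
\nabla^2r\bigl(J(r),J(r)\bigr)\ge\int_0^r\bigl(\abs{J'}^2-q\abs J^2\bigr)\ge(1-Qr)\int_0^r\abs{J'}^2\ge\frac{1-Qr}r\abs{J(r)}^2 .
\]
The lemma follows, as $\frac12\nabla^2(r^2)=\de r\otimes\de r+r\nabla^2r$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:linear}]
Put $\ell=\norm{\nabla f}_\infty$. Given $x$, let $x^*=\exp_x(-\nabla f(x))$ and $h=c(\cdot,x^*)-f$, so that $\nabla h(x)=0$. Along minimizing geodesics from $x^*$, the function $h$ increases beyond distance $\ell$. So it attains its minimum at some $y$ with $d(x^*,y)\le\ell$. A minimizing geodesic from $x$ to $y$ stays within distance $2\ell\le\eps/Q$ of $x^*$, and there $\nabla^2h\ge0$ by Lemma~\ref{lem:hess}. Hence $h(y)\ge h(x)$, and $x^*$ is a support point of $x$.
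\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:linear}]
\emph{The metric.} Let $K(r)$ be smooth with $1\le K\le1/\eps$, equal to $1/\eps$ for $r\le8\eps$ and to $1$ for $r\ge9\eps$. Let $S''=-KS$, with $S(0)=0$ and $S'(0)=1$. Then $S'=1+O(\eps)$ for $r\le9\eps$. Afterwards $S=A\sin(r+r_1)$, with constants $A=1+O(\eps)$ and $r_1=O(\eps)$. Take the metric $\de r^2+S(r)^2\de\theta^2$ up to the first zero of $S'$, which is $\frac\pi2+O(\eps)$, and double it across this equator. The result is a smooth metric on $\Sph^2$ with curvature $K\ge1$. We call \emph{caps} the two regions $\{r\le9\eps\}$.

The function $r^2$ is strictly convex on each open hemisphere, and $\nabla^2(r^2)\ge g$ on the caps. A geodesic of length at most $1$ that meets a cap stays in one open hemisphere. So it meets the cap in a single interval, whose length $T$ satisfies $T^2/8\le(9\eps)^2$, whence $T\le26\eps$. Thus $\int K\le27$ along every geodesic of length at most $1$. If a nonzero normal Jacobi field vanishes at the ends of a geodesic of length $l\le1$, then $\int\abs{J'}^2=\int K\abs J^2\le27\,l\int\abs{J'}^2$, so $l\ge\frac1{27}$.

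A closed geodesic must meet the equator, by the convexity of $r^2$. The balls of radius $1$ centred on the equator are isometric to balls of the unit sphere, so closed geodesics have length at least $1$. By Klingenberg's lemma \cite{Petersen}, the injectivity radius is the minimum of the conjugate radius and half the length of the shortest closed geodesic. Hence it is at least $\frac1{27}$.

\emph{The function.} Put $b=\eps^{-1/2}$. In Fermi coordinates along a geodesic through a pole, $g=\cos^2(by)\de x^2+\de y^2$ on the square $\abs x,\abs y\le4\eps$. On this square define
\[
f_0=F(x)+F(y),\qquad F(t)=(1-2\eps)\frac{t^2}2-\frac{b^2t^4}4 .
\]
In the orthonormal frame $(\partial_x/\cos(by),\partial_y)$, the Hessian of $f_0$ has entries
\[
H_{11}=\frac{F''(x)}{\cos^2(by)}-b\tan(by)F'(y),\qquad H_{12}=\frac{b\tan(by)F'(x)}{\cos(by)},\qquad H_{22}=F''(y).
\]
Since $b^2x^2$ and $b^2y^2$ are $O(\eps)$, for small $\eps$ we get
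\[
H=(1-2\eps)I-b^2\begin{pmatrix}3x^2&-xy\\-xy&3y^2\end{pmatrix}+O(\eps^2)\le(1-\eps)I .
\]
Moreover $\abs{\nabla f_0}\le6\eps$ on the square, and $f_0>6\eps^2$ on its boundary. Let $\Theta$ be smooth, concave and nondecreasing, equal to the identity on $(-\infty,5]$ and constant on $[6,\infty)$. Then $f=\eps^2\Theta(f_0/\eps^2)$ extends by a constant to a smooth function on $\Sph^2$, with $\norm{\nabla f}_\infty\le6\eps$ and $\nabla^2f\le(1-\eps)g$.

As in the counterexample of \cite{Glaudo}, we contradict the second order condition at one point. Near $p=(3\eps,0)$ we have $f=f_0$, and $\nabla f(p)=\ell\,\partial_x$ with $\ell=3\eps+O(\eps^2)$. If $f$ were $c$-concave, (N2) would give $\nabla^2f(p)\le\nabla^2c(\cdot,p^*)(p)$, where $p^*=(3\eps-\ell,0)$. The curvature equals $b^2$ between $p$ and $p^*$, so in the direction $\partial_y$ this reads
\[
1-2\eps\le b\ell\cot(b\ell)=1-3\eps+O(\eps^2),
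\]
which is false for small $\eps$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} M.~T. Anderson and J.~Cheeger, \emph{$C^\alpha$-compactness for manifolds with Ricci curvature and injectivity radius bounded below}, J. Differential Geom. 35 (1992), 265--281.
\bibitem{BH} C.~B\"ar and B.~Hanke, \emph{Local flexibility for open partial differential relations}, Comm. Pure Appl. Math. 75 (2022), 1377--1415.
\bibitem{BB} P.~Bernard and B.~Buffoni, \emph{Optimal mass transportation and Mather theory}, J. Eur. Math. Soc. 9 (2007), 85--121.
\bibitem{Bes} A.~S. Besicovitch, \emph{On Kakeya's problem and a similar one}, Math. Z. 27 (1928), 312--320.
\bibitem{BBI} D.~Burago, Yu.~Burago and S.~Ivanov, \emph{A Course in Metric Geometry}, Amer. Math. Soc., 2001.
\bibitem{CS} P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
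\bibitem{Diam} \emph{Diameter rigidity and sharp regularity threshold for Riemannian metrics}, preprint (2026), arXiv:2612.37428.
\bibitem{Glaudo} F.~Glaudo, \emph{On the $c$-concavity with respect to the quadratic cost on a manifold}, Nonlinear Anal. 178 (2019), 145--151; arXiv:1802.06366.
\bibitem{HW} P.~Hartman and A.~Wintner, \emph{On the problems of geodesics in the small}, Amer. J. Math. 73 (1951), 132--148.
\bibitem{Lee} P.~W.~Y. Lee, \emph{A remark on the potentials of optimal transport maps}, arXiv:1006.3917.
\bibitem{McCann} R.~J. McCann, \emph{Polar factorization of maps on Riemannian manifolds}, Geom. Funct. Anal. 11 (2001), 589--608.
\bibitem{Perron} O.~Perron, \emph{\"Uber einen Satz von Besicovitsch}, Math. Z. 28 (1928), 383--386.
\bibitem{Petersen} P.~Petersen, \emph{Riemannian Geometry}, 3rd ed., Springer, 2016.
\bibitem{SS} C.~S\"amann and R.~Steinbauer, \emph{On geodesics in low regularity}, arXiv:1710.10887.
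\bibitem{Santilli} M.~Santilli, \emph{Distance functions with dense singular sets}, arXiv:2007.08959.
\bibitem{Villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\bibitem{Zam80} T.~Zamfirescu, \emph{The curvature of most convex surfaces vanishes almost everywhere}, Math. Z. 174 (1980), 135--139.
\bibitem{Zam82} T.~Zamfirescu, \emph{Many endpoints and few interior points of geodesics}, Invent. Math. 69 (1982), 253--257.
\end{thebibliography}

\end{document}
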